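# The Minimax Cost of Non-Gaussian Regimes in Two-Way Clustered Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under two-way clustering, the sampling distribution of a quantile regression estimator cannot be estimated uniformly consistently. This paper determines the size of the unavoidable error. We consider a linear contrast at a fixed quantile $\tau\le 1/2$. We assume bounded regressors with an intercept, a well-conditioned score variance, and density and moment bounds with sufficiently large constants. The interaction variance is unrestricted. For every admissible law of a single cell, the limiting minimax mean squared Kolmogorov error equals, up to universal constants, the share of total leverage held by the fraction $\tau$ of cells with the highest leverage. The lower bound holds even when the cell law is known, and the two-way cluster-robust normal approximation attains it. For the sample quantile we also find the exact constant: the limiting risk is $(1+o(1))\,\tau/(2\pi\mathrm e)$ as $\tau\to0$, and the same approximation attains it.

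## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is often applied to arrays whose rows and columns both carry common shocks. Hounyo and Lin (2026a), henceforth HL, give a two-way cluster-robust variance estimator (CRVE) for this setting. They justify it when the row–column interaction of the score is negligible or dominated. They also show, using a median regression without an intercept, that uniformly consistent estimation of the sampling distribution is impossible once this restriction is dropped. That result does not say how large the error must be, how it depends on the quantile or the design, or whether another method improves on the CRVE.

This paper answers these questions for a linear contrast at a fixed $\tau\in(0,1/2]$. We assume an intercept, bounded regressors, a well-conditioned score variance, and density and moment bounds. The answer depends on one feature of the design. Define the leverage of a cell as the square of its weight in the influence function, and let $\mathcal L$ be the share of total leverage held by the top fraction $\tau$ of cells. There are three results.

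First, the limiting minimax mean squared Kolmogorov error is of exact order $\mathcal L$, with universal constants. The lower bound applies separately to every admissible law of a single cell, provided the constants defining the model are large enough. The normal approximation based on the CRVE attains it. No bootstrap or regime classifier can therefore lower the worst-case error by more than a universal factor.

Second, for sample quantiles in the tail even that factor disappears. When the numbers of clusters grow and then $\tau\to0$, the minimax risk and the worst-case risk of the CRVE approximation are both asymptotic to $\tau/(2\pi\mathrm e)$.

Third, the limiting size error of the CRVE $t$-test is $O(\sqrt{\mathcal L})$ for one-sided tests and $O(\mathcal L)$ for two-sided tests. For the sample quantile we find the exact leading term of the one-sided error. An example shows that the bound on the risk fails without an intercept.

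The main difficulty in the lower bound is that the cell law is prescribed. We must place the high-leverage cells in one interaction direction while keeping the conditional quantile restriction and cancelling the row and column projections of the whole score. The exact constant needs more than a two-point comparison, because the least favorable arrays have about $1/\tau$ interaction directions.

The closest earlier results are impossibility theorems. Menzel (2021, Proposition 4.1) proves the first one, for means. His Gaussian-plus-bilinear limit and his locally shifted product example are the starting points of our proofs. HL carry the example to median regression. Hounyo and Lin (2026b) show that impossibility for means persists when the variance components are known, a case we do not treat. Hounyo, Lin, Song and Wang (2026) bound the length of uniformly exact intervals, and Davezies, D'Haultfœuille and Guyonvarch (2025) construct conservative tests. To our knowledge, the minimax error of distribution estimation has not been characterized before.

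Two positive results are also related. Chiang and Sasaki (2023) observe that an interaction spread over many factors is nearly Gaussian. Chiang, Kato and Sasaki (2024) obtain Gaussian limits for intermediate-order quantiles under a condition that makes the interaction variance negligible. In our least favorable tail arrays, the interaction accounts for almost all of the variance of a cell's score.

Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Quantile Regression with Unrestricted Interaction Variance

### 2.1 Model Setting

We observe $(y_{gh},X_{gh})\in\mathbb R\times\mathbb R^d$ for $g\le G$ and $h\le H$, where $y_{gh}=X_{gh}^\top\beta_0+e_{gh}$. The dimension $d$ and the index $\tau\in(0,1/2]$ are fixed. Upper quantiles are covered by changing the sign of $y$. Limits are taken as $R:=\min\{G,H\}\to\infty$, with no condition on $G/H$.

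**Assumption 1 (Two-way clustering).** $(y_{gh},X_{gh})=\Gamma(U_g,V_h,W_{gh})$, where $\{U_g\}$, $\{V_h\}$ and $\{W_{gh}\}$ are independent i.i.d. families. The data-generating process (DGP), also denoted $\Gamma$, may depend on $(G,H)$.

We call the law $P$ of one pair $(y_{gh},X_{gh})$ the *cell law*. Let
$$\Psi_{gh}=X_{gh}(\tau-\mathbf 1\{e_{gh}\le0\}),\qquad D=E[f_{e|X}(0|X)XX^\top].$$
The Hoeffding components of the score are $\Psi^{(\mathrm I)}=E[\Psi|U]$, $\Psi^{(\mathrm{II})}=E[\Psi|V]$, the interaction $\Psi^{(\mathrm{III})}=E[\Psi|U,V]-\Psi^{(\mathrm I)}-\Psi^{(\mathrm{II})}$, and the remainder $\Psi^{(\mathrm{IV})}$. If $\sigma_j^2$ denotes their variance matrices, the average score has variance
$$\Omega=\frac{\sigma^2_{\mathrm I}}G+\frac{\sigma^2_{\mathrm{II}}}H+\frac{\sigma^2_{\mathrm{III}}+\sigma^2_{\mathrm{IV}}}{GH}.\tag{2.1}$$

**Assumption 2 (Cell law).** (i) The first coordinate of $X$ is 1. (ii) $\|X\|\le M$ and $\lambda_{\min}(D)\ge1/M$. (iii) $\Pr(e\le0|X)=\tau$, and each $f_{e|X}(\cdot|x)$ is $M$-Lipschitz and bounded by $M$.

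**Assumption 3 (Dependence).** (i) $f_{e|X,U,V}\le M$. (ii) $\lambda_{\max}(\Omega)\le M\lambda_{\min}(\Omega)$. (iii) $E\|\Psi^{(j)}\|^4\le M(E\|\Psi^{(j)}\|^2)^2$ for $j=\mathrm I,\mathrm{II}$.

Let $\mathcal B(M)$ be the class of DGPs satisfying Assumptions 1–3, and let $\mathcal B(M,P)$ be the subclass with cell law $P$. A cell law is *admissible* if it satisfies Assumption 2 for some $M$.

Assumption 3(ii) follows from HL's homogeneous-order condition and is vacuous when $d=1$. Parts (i) and (iii) are uniform versions of their density and moment conditions. Our bound on $X$ is stronger than theirs. We drop their Assumption 5, which excludes non-Gaussian limits.

### 2.2 Risk and the Leverage Share

Let $\widehat\beta$ minimize the check loss over $\mathbb R^d$, and fix a unit vector $c$. The target is
$$F_\Gamma(t)=\Pr\nolimits_\Gamma\{c^\top(\widehat\beta-\beta_0)\le t\}.$$
An estimator $\widehat F$ is any right-continuous function computed measurably from the sample. Its risk is
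$$\mathsf R(\widehat F,\Gamma)=E_\Gamma\|\widehat F-F_\Gamma\|_\infty^2 .$$
This loss does not depend on how $\widehat\beta-\beta_0$ is scaled.

The CRVE of HL combines a kernel Jacobian with the variance formula of Cameron, Gelbach and Miller (2011). With $\widehat\Psi_{gh}$ the score evaluated at $\widehat\beta$,
$$\widehat D=\frac1{2GH\ell}\sum_{g,h}\mathbf 1\{|y_{gh}-X_{gh}^\top\widehat\beta|\le\ell\}X_{gh}X_{gh}^\top,\qquad
\widehat\Omega=\frac1{G^2H^2}\sum_{g=g'\text{ or }h=h'}\widehat\Psi_{gh}\widehat\Psi_{g'h'}^\top .$$
The bandwidth is deterministic, with $\ell\to0$ and $R^{1/2}\ell\to\infty$. We apply no eigenvalue correction and set
$$\widehat\sigma^2=\max\{c^\top\widehat D^{-1}\widehat\Omega\widehat D^{-1}c,\,0\},\qquad \widehat F_{\mathrm{CR}}(t)=\Phi(t/\widehat\sigma).$$
If $\widehat D$ is singular we put $\widehat\sigma=0$, and $\widehat\sigma=0$ gives the point mass at zero. The standard normal density is $\varphi$.

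Let $w(X)=c^\top D^{-1}X$, and let $w^*$ be the nonincreasing rearrangement of $|w(X)|$ on $(0,1)$. The *leverage share* is
$$\mathcal L=\frac{\int_0^\tau w^*(u)^2\,du}{E\,w(X)^2}\in[\tau,1].\tag{2.2}$$
We write $\mathcal L_P$ or $\mathcal L_\Gamma$ to show its dependence on the cell law.

For the sample quantile, $\mathcal L=\tau$. For the coefficient on a single binary regressor with mean $p\le1/2$ that is independent of the error, $\mathcal L=\tau(1-p)/p$ when $\tau\le p$, and $\mathcal L\ge1-p$ otherwise.

## 3 Minimax Risk and Optimality of the CRVE

### 3.1 Exact Order for Every Design

**Theorem 3.1.** *There is a universal constant $C$ such that the following hold for all $\tau\in(0,1/2]$, $d$ and $c$.*

*(1) **Lower bound.** For every admissible $P$ and all sufficiently large $M$,*
$$\liminf_{G,H\to\infty}\ \inf_{\widehat F}\ \sup_{\Gamma\in\mathcal B(M,P)}\Pr\nolimits_\Gamma\Big\{\|\widehat F-F_\Gamma\|_\infty>\sqrt{\mathcal L_P}/C\Big\}\ge\frac14 .$$

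*(2) **Upper bound.** For every $M$,*
$$\limsup_{G,H\to\infty}\ \sup_{\Gamma\in\mathcal B(M)}\frac{\mathsf R(\widehat F_{\mathrm{CR}},\Gamma)}{\mathcal L_\Gamma}\le C .$$

The minimax risk over $\mathcal B(M,P)$ is thus of exact order $\mathcal L_P$. The required size of $M$ may depend on $P$ and $\tau$. The estimator in part (1) may use $P$, and hence $\beta_0$ and $D$, so the obstruction lies entirely in the dependence structure.

HL's Proposition 3.1 asserts that some error $\varepsilon>0$ must occur with some probability $\delta>0$. For our problem, one can take $\varepsilon=\sqrt{\mathcal L}/C$ and $\delta=1/4$, and every such pair satisfies $\varepsilon^2\delta\le C\mathcal L$. In the binary example the risk has order $\min\{1,\tau/p\}$, so moving into the tail helps only once $\tau$ falls below the treated share.

### 3.2 Exact Constant for Sample Quantiles

**Theorem 3.2.** *Let $d=1$, $X\equiv1$ and $c=1$. There are numbers $\epsilon_\tau$, depending only on $\tau$ and tending to zero as $\tau\to0$, such that the following hold.*

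*(1) For every admissible $P$ and all sufficiently large $M$,*
$$\liminf_{G,H\to\infty}\ \inf_{\widehat F}\ \sup_{\Gamma\in\mathcal B(M,P)}\mathsf R(\widehat F,\Gamma)\ge(1-\epsilon_\tau)\frac{\tau}{2\pi\mathrm e}.$$

*(2) For every $M$,*
$$\limsup_{G,H\to\infty}\ \sup_{\Gamma\in\mathcal B(M)}\mathsf R(\widehat F_{\mathrm{CR}},\Gamma)\le(1+\epsilon_\tau)\frac{\tau}{2\pi\mathrm e}.$$

The normal approximation makes two errors of order $\sqrt\tau$. Its variance estimate remains random in the limit, and it ignores skewness. One might therefore expect a skewness correction to lower the worst-case risk. It cannot do so to first order. Skewness requires row and column effects, and these reduce the relative error of the variance estimate by enough to compensate.

### 3.3 Size of the CRVE Test

**Theorem 3.3.** *For each $z\in\mathbb R$ there is a constant $C_z$, depending only on $z$, with the following properties. Write $\mathcal E_\Gamma(z)=\Pr_\Gamma\{c^\top(\widehat\beta-\beta_0)\le z\widehat\sigma\}-\Phi(z)$.*

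*(1) For every $M$, $\limsup_{G,H}\sup_{\mathcal B(M)}|\mathcal E_\Gamma(z)|/\sqrt{\mathcal L_\Gamma}\le C_z$. For $z>0$,*
$$\limsup_{G,H\to\infty}\ \sup_{\Gamma\in\mathcal B(M)}\frac{\big|\Pr_\Gamma\{|c^\top(\widehat\beta-\beta_0)|\le z\widehat\sigma\}-(2\Phi(z)-1)\big|}{\mathcal L_\Gamma}\le C_z .$$

*(2) Let $X\equiv1$ and $c=1$. For every admissible $P$ and all sufficiently large $M$, all limit points of $\sup_{\mathcal B(M,P)}|\mathcal E_\Gamma(z)|$ lie within $C_z\tau$ of $(1+z^2)\varphi(z)\sqrt{\tau/27}$.*

For a one-sided 5% test on a sample quantile, the leading term of the worst-case size error is about $0.074\sqrt\tau$.

The upper bounds use the intercept in an essential way. Together with Assumption 3(ii), it forces almost every row and column to contain about a fraction $\tau$ of negative errors whenever the interaction matters. Without it, the risk need not decrease in the tail.

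**Proposition 3.1 (Failure without an intercept).** *Drop Assumption 2(i). Let $P$ be the law under which $X$ is a fair sign and $e\sim\mathcal N(-\Phi^{-1}(\tau),1)$ is independent of $X$, so that $\mathcal L_P=\tau$. For every $\tau\in(0,1/2]$, Theorem 3.1(1) holds for this $P$ with $\sqrt{\mathcal L_P}$ replaced by $1$.*

## 4 Conclusion

Under Assumptions 1–3, the leverage share measures the cost of allowing non-Gaussian regimes. The CRVE approximation is minimax up to a universal factor for every admissible design, and it has the optimal leading constant for tail sample quantiles.

We have not optimized the constant in Theorem 3.1. The exact constant at the median, or with covariates, remains open. All limits hold $\tau$ fixed while $G$ and $H$ grow, so they are not finite-sample guarantees.

## Appendix

Throughout, $C$ denotes universal constants and $\|\cdot\|_2$ is the $L^2$ norm. A *sequence* means $\Gamma_n\in\mathcal B(M)$ with $G_n,H_n\to\infty$. Orders of magnitude along a sequence may depend on $(M,\tau,d)$. Put
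$$\eta=\tau-\mathbf 1\{e\le0\},\qquad \sigma^2=c^\top D^{-1}\Omega D^{-1}c,\qquad \xi=\frac{w\eta}{\sigma\sqrt{GH}},\qquad \xi^0=\frac{w\eta}{\|w\eta\|_2}.$$
Note that $\|w\eta\|_2^2=\tau(1-\tau)Ew^2$. Write $\mathbb Gf=G^{-1/2}\sum_gf(U_g)$ and $\mathbb Hf=H^{-1/2}\sum_hf(V_h)$. Finally, let $K=\lfloor1/\tau\rfloor\ge2$ and $m=K+1$, so that
$$1-\tau<K\tau\le1<m\tau\le1+\tau .$$

## A Proof of Theorem 3.1

**Step 1: The array.** Let
$$\zeta=\frac2m+\frac{m-2}m\cdot\frac2K,\qquad\text{so that}\qquad \tau\le\zeta\le\min\{1,4/m\}.$$
Write the law of $X$ as $P_X=\zeta\nu+(1-\zeta)\nu'$, where $\nu$ carries the largest values of $|w|$ and atoms are split if necessary. Then $\zeta E_\nu w^2\ge\mathcal L_P\,Ew^2$. Put $\bar\nu=(2/K)\nu+(1-2/K)\nu'$.

Let $U_g=(i_g,X_g^*)$ and $V_h=j_h$. The labels $i_g$ and $j_h$ are uniform on $\{1,\dots,m\}$, $X_g^*\sim\nu$, and all are independent. Set $I_{gh}=\mathbf 1\{i_g=j_h\}$. If $i_g\le2$, set $X_{gh}=X_g^*$. If $i_g>2$, draw $X_{gh}$ independently across cells from
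$$\nu\ \text{ if } j_h\le2,\qquad \bar\nu\ \text{ if } j_h=i_g,\qquad \nu'\ \text{ otherwise.}$$

Given $U$, the indicator $I$ is Bernoulli$(1/m)$ and independent of $X$. Indeed, for either value of $I$, $X$ equals $X^*$ if $i\le2$ and has law $\bar\nu$ if $i>2$. The same holds given $V$, where $X$ has law $\nu$ if $j\le2$ and law $\bar\nu$ if $j>2$.

Since $(2/m)\nu+(1-2/m)\bar\nu=P_X$, Lemma D.5 supplies errors for which the cell law is $P$. Call this DGP $\Gamma_0$. By (D.5), it satisfies $E[\Psi|U]=E[\Psi|V]=0$.

**Step 2: A large interaction direction.** Let $\chi_1(j)=\sqrt{m/2}\,(\mathbf 1\{j=1\}-\mathbf 1\{j=2\})$. Complete it to an orthonormal basis $1,\chi_1,\dots,\chi_K$ for the uniform law on the labels. Then
$$E[\xi^0|U,V]=\sum_{k=1}^Kf_k(U)\chi_k(V),\qquad f_k=E[\xi^0\chi_k(V)|U].$$
By (D.5),
$$f_1(i,x)=-\frac{(1-\tau)\,w(x)\,\chi_1(i)}{K\|w\eta\|_2}.$$
For $k\ge2$ we have $\chi_k(1)=\chi_k(2)$, and hence $f_k(1,x)=f_k(2,x)$. Thus $f_1$ is orthogonal to every other $f_k$. Moreover,
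$$\|f_1\|_2^2=\frac{(1-\tau)E_\nu w^2}{K^2\tau\,Ew^2}\ge\frac{(1-\tau)\mathcal L_P}{K\zeta}\ge\frac{\mathcal L_P}8 .$$
The law of $(X,I)$ is the same given $j=1$ as given $j=2$. Tilting the law of $V$ in the direction $\chi_1$ therefore preserves the cell law. Lemma D.6 now gives part (1).

**Step 3: The upper bound.** Take a sequence approaching the limit superior, and pass to a subsequence as in Lemma D.2. By Lemma D.1,
$$\big(c^\top(\widehat\beta-\beta_0)/\sigma,\ \widehat\sigma^2/\sigma^2\big)\overset d\to\big(S,(1+\Delta)_+\big).\tag{A.1}$$
The variable $S$ has a continuous law, and $1+\Delta$ and $S^2-z^2(1+\Delta)$ are almost surely nonzero. If $\lambda_1>0$, this holds because each is a nonconstant polynomial in $(Z_1,Z_1')$ given the other variables. If $\lambda_1=0$, then $(S,\Delta)=(Z_0,0)$.

By Pólya's theorem and continuous mapping, the loss converges in law to the variable $L$ of Lemma D.4(ii). It is bounded, so the risk converges to $EL^2$. Since $|\gamma|\le\lambda_1\le1$, Lemmas D.3 and D.4 give $EL^2\le C\lambda_1^2\le5C\mathcal L$. ∎

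## B Proof of Theorem 3.2

**Step 1: The upper bound.** Argue as in Step 3 of Appendix A. Lemma D.2 gives $|\gamma|\le\lambda_1(1-\rho)/2$. By Lemma D.3,
$$\lambda_1^2+\mathrm e\gamma^2\le\frac\tau{1-\tau}\,\rho\Big\{1+\frac{\mathrm e}4(1-\rho)^2\Big\}\le\frac\tau{1-\tau}\,\rho(2-\rho)\le\frac\tau{1-\tau}.$$
As $\varphi(1)^2=1/(2\pi\mathrm e)$, Lemma D.4(ii) yields $EL^2\le(1+C\sqrt\tau)\,\tau/(2\pi\mathrm e)$.

**Step 2: A family with a fixed cell law.** Let $\chi=(\chi_1,\dots,\chi_K)^\top$ be as in Appendix A. For orthogonal $p,q\in\mathbb R^K$, give the row and column labels the densities
$$1+G^{-1/2}p^\top\chi\qquad\text{and}\qquad1+H^{-1/2}q^\top\chi$$
relative to the uniform law. Set $I_{gh}=\mathbf 1\{i_g=j_h\}$. Then $mI-1=\chi(i)^\top\chi(j)$, which has mean $p^\top q/\sqrt{GH}=0$. Lemma D.5 gives a DGP $\Gamma_{p,q}$ with cell law $P$.

For bounded $(p,q)$ and large $G,H$, every label has probability at least $1/(2m)$. Assumption 3(iii) then holds with constant $2m$, so $\Gamma_{p,q}\in\mathcal B(M,P)$ for large $M$. By (D.5),
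$$E[\xi^0|U,V]=-\lambda\,\chi(i)^\top\chi(j),\qquad \lambda^2=\frac{1-\tau}{K^2\tau}.\tag{B.1}$$
Here $1-\tau\le K\lambda^2\le1$ and $\tau(1-\tau)\le\lambda^2\le\tau/(1-\tau)$.

Put $x_n=\|w\eta\|_2/\sqrt{GH}$. The decomposition (D.6), now with both label laws tilted, gives
$$(\widehat\beta-\beta_0)/x_n\overset d\to-\lambda(Z+p)^\top(Z'+q)+\sqrt{1-K\lambda^2}\,Z_0,\tag{B.2}$$
where $Z,Z'\in\mathbb R^K$ and $Z_0$ are independent and standard normal.

**Step 3: Reduction to a scalar parameter.** We use a random-sign prior of the kind familiar from signal detection (Ingster and Suslina, 2003). Let $\bar\theta=\tau^{1/3}$, and draw $\theta$ from the density $(2/\bar\theta)\sin^2(\pi\theta/\bar\theta)$ on $[0,\bar\theta]$. Given $\theta$, draw the $K$ pairs $(p_k,q_k)$ independently and uniformly from the four points
$$(\pm\sqrt{2\theta},0),\qquad(0,\pm\sqrt{2\theta}).$$
Then $p^\top q=0$ always, and the limit in (B.2) has variance $v=1+2K\lambda^2\theta$. After division by $\sqrt v$, it has the form of $S$ in Lemma D.2, with $\gamma=0$ and $\lambda_1\le\lambda$. Lemma D.4(i) and a Taylor expansion of $\Phi(v^{-1/2})$ give
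$$\big|\lim F_{\Gamma_{p,q}}(x_n)-\Phi(1)+\varphi(1)\theta\big|\le C(\theta^2+\tau)\le 2C\tau^{2/3}.$$

Given any $\widehat F$, let $\widehat\theta$ be the projection of $\{\Phi(1)-\widehat F(x_n)\}/\varphi(1)$ onto $[0,\bar\theta]$. Let $\bar E$ average over the prior and the data. By Minkowski's inequality and bounded convergence,
$$\sup_{\mathcal B(M,P)}\mathsf R(\widehat F,\Gamma)^{1/2}\ge\varphi(1)\{\bar E(\widehat\theta-\theta)^2\}^{1/2}-C\tau^{2/3}-o(1).\tag{B.3}$$

**Step 4: The information bound.** Given the labels, the law of the data does not depend on $(p,q)$. The log-likelihood ratio of the labels against $p=q=0$ is
$$p^\top\mathbb G\chi+q^\top\mathbb H\chi-\tfrac12(\|p\|^2+\|q\|^2)+o_P(1).$$
From any subsequence, extract one along which $(\widehat\theta,\mathbb G\chi,\mathbb H\chi)$ converges in law under $p=q=0$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), $\widehat\theta$ then converges under every $(p,q)$ to a single randomized estimator based on $(Z+p,Z'+q)$. The Bayes risks converge because $\widehat\theta$ is bounded.

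Given $\theta$, the limiting observation consists of $K$ independent pairs with density
$$\tfrac12\varphi(x)\varphi(x')\,\mathrm e^{-\theta}\{\cosh(rx)+\cosh(rx')\},\qquad r=\sqrt{2\theta}.$$
The score for $\theta$ is
$$-1+\frac{x\sinh(rx)+x'\sinh(rx')}{r\{\cosh(rx)+\cosh(rx')\}}.$$
Its absolute value is at most $1+x^2+x'^2$, and it tends to $(x^2+x'^2)/2-1$ as $\theta\to0$. By dominated convergence, the Fisher information $\mathcal I(\theta)$ of one pair tends to $1$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the sum of the expected sample information and the prior information. The latter is $4\pi^2/\bar\theta^2$. Hence
$$\liminf_{G,H\to\infty}\bar E(\widehat\theta-\theta)^2\ge\frac1{K\sup_{\theta\le\bar\theta}\mathcal I(\theta)+4\pi^2\tau^{-2/3}}.$$
The right side depends only on $\tau$ and is asymptotic to $\tau$ as $\tau\to0$. Substitution in (B.3) proves part (1). ∎

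## C Proof of Theorem 3.3

Along a subsequence as in (A.1), the boundary events are null by Step 3 of Appendix A. Lemma D.4(iii) therefore gives
$$\big|\lim\mathcal E_{\Gamma_n}(z)-\gamma(1+z^2)\varphi(z)\big|\le C_z\lambda_1^2.\tag{C.1}$$
The term in $\gamma$ is even in $z$, so it cancels from two-sided coverage. Part (1) follows from $|\gamma|\le\lambda_1$ and $\lambda_1^2\le5\mathcal L$.

If $X\equiv1$, Lemmas D.2 and D.3 give
$$|\gamma|\le\sqrt{\frac\tau{1-\tau}}\cdot\frac{\sqrt\rho\,(1-\rho)}2\le\sqrt{\frac{\tau}{27(1-\tau)}} .$$
With (C.1), this is the upper bound in part (2).

For the lower bound, use the label laws of Appendix B with $p=q=(\lambda^{-1},0,\dots,0)^\top$. Let $I_{gh}$ be $\mathbf 1\{i_g=j_h\}$ times an independent Bernoulli variable with mean $(1+p^\top q/\sqrt{GH})^{-1}$. Then $EI=1/m$, and Lemma D.5 again gives a DGP in $\mathcal B(M,P)$.

The first identity in (B.1) now holds up to a uniform $O((GH)^{-1/2})$ term. Therefore
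$$\sqrt H\,E[\xi^0|U]\to-\chi_1(i),\qquad\sqrt G\,E[\xi^0|V]\to-\chi_1(j),\qquad GH\sigma^2/\|w\eta\|_2^2\to3 .$$
The formula for $\gamma$ in Lemma D.2 gives $\gamma=-\lambda/\sqrt{27}$. Since $|\lambda-\sqrt\tau|\le C\tau$, (C.1) completes the proof. ∎

## D Technical Lemmas

Define $S_n=(GH)^{-1/2}\sum_{g,h}\xi_{gh}$ and
$$1+\Delta_n=\frac1{GH}\Big\{\sum_g\Big(\sum_h\xi_{gh}\Big)^2+\sum_h\Big(\sum_g\xi_{gh}\Big)^2-\sum_{g,h}\xi_{gh}^2\Big\}.$$

**Lemma D.1 (Linearization).** *Along any sequence, $\xi$ is uniformly bounded, and*
$$c^\top(\widehat\beta-\beta_0)/\sigma=S_n+o_P(1),\qquad c^\top\widehat D^{-1}\widehat\Omega\widehat D^{-1}c/\sigma^2=1+\Delta_n+o_P(1).$$
*Assumption 2(i) is not needed.*

*Proof.* Let $s^2=\lambda_{\max}(\Omega)$. Equation (2.1) and the assumptions give $(GH)^{-1}\lesssim s^2\lesssim R^{-1}$ and $\sigma\asymp s$, so $\xi$ is bounded. For any scalar function $T$ of a cell, the Hoeffding decomposition bounds the variance of its array average:
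$$\operatorname{Var}(\bar T)\le R^{-1}E\{E(T|U,V)^2\}+(GH)^{-1}ET^2.\tag{D.1}$$

Fix $t\in\mathbb R^d$. By Knight's identity, moving from $\beta_0$ to $\beta_0+st$ changes the check loss of a cell by $-st^\top\Psi+T$, where
$$0\le T\le s|X^\top t|\,\mathbf 1\{|e|\le s|X^\top t|\},\qquad ET=\tfrac12s^2t^\top Dt+O(s^3).$$
By (D.1), $\operatorname{Var}(\bar T/s^2)=O(R^{-1}+(sGH)^{-1})\to0$. The rescaled objective is thus $-t^\top\bar\Psi/s+\frac12t^\top Dt+o_P(1)$ for each $t$.

Pointwise approximation of a convex objective by a nondegenerate quadratic with a tight linear term implies that their minimizers differ by $o_P(1)$ (Hjort and Pollard, 1993, Basic Corollary). Applying this along subsequences on which $D$ converges gives $\widehat\beta-\beta_0=D^{-1}\bar\Psi+o_P(s)$.

Next fix $\epsilon>0$. Since $s=o(\ell)$, with probability tending to one $\widehat D$ lies, in the semidefinite order, between the two matrices
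$$(2GH\ell)^{-1}\sum_{g,h}\mathbf 1\{|e_{gh}|\le(1\pm\epsilon)\ell\}X_{gh}X_{gh}^\top .$$
Their means are $(1\pm\epsilon)D+o(1)$, and their variances vanish by (D.1). Hence $\widehat D-D=o_P(1)$.

Finally, fix $B$ and work on the event $\|\widehat\beta-\beta_0\|\le Bs$. There $\|\widehat\Psi_{gh}-\Psi_{gh}\|\le MJ_{gh}$, with $J_{gh}=\mathbf 1\{|e_{gh}|\le MBs\}$. Conditioning on $U_g$ gives $E(H^{-1}\sum_hJ_{gh})^2=O(s^2+s/H)$. The row means $\widehat A_g$ and $A_g$ of $\widehat\Psi$ and $\Psi$ therefore satisfy
$$G^{-2}\sum_g\|\widehat A_g-A_g\|^2=O_P\Big(\frac{s^2}G+\frac s{GH}\Big)=o_P(s^2),\qquad G^{-2}\sum_gE\|A_g\|^2\le\operatorname{tr}\Omega .$$
By Cauchy–Schwarz, replacing $\widehat\Psi$ by $\Psi$ changes the row term of $\widehat\Omega$ by $o_P(s^2)$. The column term is symmetric, and the diagonal term changes by $O_P(s/(GH))=o_P(s^2)$. All three terms are $O_P(s^2)$, which proves the last claim. ∎

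The next lemma is a version of Menzel's (2021) limit representation that needs no common bound on the singular values.

**Lemma D.2 (Subsequential limits).** *Let $a(U)=\sqrt H\,E[\xi|U]$ and $b(V)=\sqrt G\,E[\xi|V]$. Every sequence has a subsequence along which $\mathcal L_{\Gamma_n}\to\mathcal L$, $E\xi^2\to\rho\in[0,1]$ and $(S_n,\Delta_n)\overset d\to(S,\Delta)$, where*
$$S=\omega Z_0+\sum_{j\ge1}(\lambda_jZ_jZ_j'+a_jZ_j+b_jZ_j'),$$
$$\Delta=\sum_{j\ge1}\{2\lambda_j(b_jZ_j+a_jZ_j')+\lambda_j^2(Z_j^2+Z_j'^2-2)\}.$$
*The $Z$'s are independent standard normal variables, $\lambda_1\ge\lambda_2\ge\dots\ge0$, and*
$$\operatorname{Var}S=1,\qquad\sum_j(a_j^2+b_j^2)\le1-\rho,\qquad\gamma:=\sum_j\lambda_ja_jb_j=\lim E[\xi\,a(U)b(V)].$$

*Proof.* Write the Hoeffding decomposition as $\xi=H^{-1/2}a+G^{-1/2}b+k(U,V)+\varepsilon$. Then
$$\|a\|_2^2+\|b\|_2^2+\|k\|_2^2+\|\varepsilon\|_2^2=1 .$$
The terms $k$ and $\varepsilon$ are bounded. By Assumption 3(ii)–(iii), $a$ and $b$ have bounded fourth moments.

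Take the singular value decomposition $k=\sum_j\lambda_j\phi_j(U)\chi_j(V)$, and put $a_j=E[a\phi_j]$ and $b_j=E[b\chi_j]$. Pass to a subsequence on which all these numbers, the four norms and $\mathcal L_{\Gamma_n}$ converge. We use the same symbols for the limits, except that we set the limiting $a_j$ and $b_j$ to zero when $\lambda_j\to0$.

Fix a finite $J$ such that $\lambda_1,\dots,\lambda_J$ have positive limits. For $j\le J$, the functions $\phi_j$ and $\chi_j$ are centered and uniformly bounded, because $k$ is bounded.

Let $\mathcal U=(U_g)_{g\le G}$ and
$$Y_h=b(V_h)+G^{-1/2}\sum_g\{k(U_g,V_h)+\varepsilon_{gh}\}.$$
Then $S_n=\mathbb Ga+H^{-1/2}\sum_hY_h$. Given $\mathcal U$, the $Y_h$ are i.i.d. and centered. Conditioning on $V_h$ shows that $EY_h^4=O(1)$. Also,
$$\begin{aligned}E[Y_h^2|\mathcal U]&=\Big\|b+\sum_j\lambda_j(\mathbb G\phi_j)\chi_j\Big\|_2^2+G^{-1}\sum_gE[\varepsilon_{gh}^2|U_g]\\&=1-\|a\|_2^2+\sum_{j\le J}\big[2\lambda_jb_j\mathbb G\phi_j+\lambda_j^2\{(\mathbb G\phi_j)^2-1\}\big]+r_J .\end{aligned}\tag{D.2}$$

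The remainder satisfies $Er_J^2\le C\lambda_{J+1}^2+O(1/G)$. To see this, consider its three parts.

- The omitted linear terms have second moment at most $4\lambda_{J+1}^2$.
- The omitted quadratic terms form a centered degenerate $V$-statistic with kernel $\sum_{j>J}\lambda_j^2\phi_j(u)\phi_j(u')$. Its diagonal is bounded by $\sup k^2$, so its variance is at most $2\sum_{j>J}\lambda_j^4+O(1/G)$.
- The term in $\varepsilon$ has variance $O(1/G)$.

By the conditional Chebyshev inequality, the column term of $1+\Delta_n$ equals (D.2) up to $o_P(1)$. The row term is symmetric. The diagonal term is $E\xi^2+o_P(1)$, and $E\xi^2=1-\|a\|_2^2-\|b\|_2^2+o(1)$. Thus $\Delta_n$ equals the stated sum over $j\le J$, evaluated at $(\mathbb G\phi_j,\mathbb H\chi_j)$, up to $r_J$, its row analogue and $o_P(1)$.

For $S_n$, write
$$H^{-1/2}\sum_hY_h=\sum_{j\le J}(b_j+\lambda_j\mathbb G\phi_j)\mathbb H\chi_j+N_n .$$
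Given $\mathcal U$, the sum $N_n$ is uncorrelated with each $\mathbb H\chi_j$. Its conditional variance is $v_J+r_J$, where $v_J=1-\|a\|_2^2-\sum_{j\le J}(b_j^2+\lambda_j^2)\ge0$.

The conditional Lyapunov theorem lets us replace $(N_n,\mathbb H\chi_1,\dots,\mathbb H\chi_J)$ by $(\sqrt{v_J+r_J}\,Z_0',Z_1',\dots,Z_J')$, with the $Z'$ independent of $\mathcal U$. Dropping $r_J$ changes the square root by at most $|r_J|^{1/2}$. The ordinary Lyapunov theorem for $(\mathbb Ga,\mathbb G\phi_1,\dots,\mathbb G\phi_J)$ now gives the stated joint limit, truncated at $J$, up to these remainders.

If finitely many $\lambda_j$ have positive limits, take $J$ equal to their number. Otherwise let $J\to\infty$ and use $\lambda_{J+1}^2\le1/(J+1)$. In both cases the remainders vanish. Finally, $E[\xi ab]=\sum_j\lambda_ja_jb_j$ for each $n$, and the terms with $j>J$ sum to at most $\lambda_{J+1}$ in absolute value. ∎

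**Lemma D.3 (Largest singular value).** *In Lemma D.2, $\lambda_1^2\le5\mathcal L$. If $X\equiv1$, then $\lambda_1^2\le\rho\tau/(1-\tau)$.*

*Proof.* We combine Schur's test with a truncation that is standard in interpolation theory (Holmstedt, 1970).

Suppose $\lambda_1>0$. Then $\rho\ge\lambda_1^2>0$, so $\sigma^2=O(1/(GH))$. By Assumption 3(ii), $\Omega=O(1/(GH))$. The intercept entry of (2.1) now shows that $\Pr(e\le0|U)$ and $\Pr(e\le0|V)$ converge to $\tau$ in $L^2$. Since $\phi_1$ and $\chi_1$ are bounded and $|\phi_1\chi_1|\le(\phi_1^2+\chi_1^2)/2$,
$$E[\mathbf 1\{e\le0\}|\phi_1\chi_1|]\le\tau+o(1),\qquad E|\eta\phi_1\chi_1|\le2\tau(1-\tau)+o(1).\tag{D.3}$$

Rescale $w$ so that $Ew^2=1$. Then
$$\lambda_1=\sqrt{\frac\rho{\tau(1-\tau)}}\ \lim E[w\eta\phi_1\chi_1].$$
If $X\equiv1$, the claim follows from $E[\phi_1\chi_1]=0$ and the first bound in (D.3).

In general, let $t=w^*(\tau)$. Split $w=w_1+w_2$, with $|w_1|\le t$ and $|w_2|=(|w|-t)_+$. Apply the second bound in (D.3) to $w_1$. For $w_2$, Cauchy–Schwarz and $\|\phi_1\chi_1\|_2=1$ give
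$$|E[w_2\eta\phi_1\chi_1]|\le\sqrt{\tau(1-\tau)}\,\|w_2\|_2 .$$
Hence $\lambda_1\le\limsup(2t\sqrt\tau+\|w_2\|_2)$. Since $\tau t^2+\|w_2\|_2^2\le\int_0^\tau w^*(u)^2du$, a further use of Cauchy–Schwarz completes the proof. ∎

**Lemma D.4 (Expansions of the limit).** *Let $(S,\Delta)$ have the form in Lemma D.2, and write $\lambda=\lambda_1$.*

*(i) $\sup_x|\Pr(S\le x)-\Phi(x)+\gamma(x^2-1)\varphi(x)|\le C\lambda^2$.*

*(ii) The variable $L=\sup_x|\Pr(S\le x)-\Phi(x/\sqrt{(1+\Delta)_+})|$ satisfies $\|L\|_2\le\varphi(1)\sqrt{\lambda^2+\mathrm e\gamma^2}+C\lambda^2$.*

*(iii) $|\Pr(S\le z\sqrt{(1+\Delta)_+})-\Phi(z)-\gamma(1+z^2)\varphi(z)|\le C_z\lambda^2$.*

*Proof.* The case $\lambda=0$ is trivial. In (i) and (iii) it suffices to treat finitely many terms, because the constants below do not depend on their number and the boundary events are null.

(i) Consider a general $T=\mu^\top N+\frac12(N^\top AN-\operatorname{tr}A)$ with unit variance. Here $N$ is a standard normal vector, $A$ is symmetric, and $\|A\|\le\epsilon\le1$. The cumulants of order $r\ge2$ are
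$$\kappa_r=\tfrac12(r-1)!\operatorname{tr}A^r+\tfrac12r!\,\mu^\top A^{r-2}\mu,\qquad\text{so that}\qquad|\kappa_r|/r!\le\epsilon^{r-2}/2 .$$
For $|t|\le1/(4\epsilon)$, summing the cumulant series gives
$$\big|E\mathrm e^{itT}-\mathrm e^{-t^2/2}\{1+\kappa_3(it)^3/6\}\big|\le C\epsilon^2(t^4+t^6)\,\mathrm e^{-t^2/3}.$$
For larger $|t|$, diagonalize $A$ and use $\log(1+x)\ge x/(1+x)$. This gives
$$|E\mathrm e^{itT}|\le\exp\Big\{-\frac{t^2}{2(1+\epsilon^2t^2)}\Big\}\le\exp\Big\{-\frac1{34\epsilon^2}\Big\}.$$
Esseen's smoothing inequality with cutoff $\epsilon^{-2}$ yields
$$\sup_x\big|\Pr(T\le x)-\Phi(x)+\tfrac16\kappa_3(x^2-1)\varphi(x)\big|\le C\epsilon^2.\tag{D.4}$$
For $T=S$, the nonzero eigenvalues of $A$ are $\pm\lambda_j$. Thus $\operatorname{tr}A^3=0$, $\mu^\top A\mu=2\gamma$ and $\kappa_3=6\gamma$.

(ii) We have $E\Delta^2=4\sum_j\lambda_j^2(a_j^2+b_j^2+\lambda_j^2)\le4\lambda^2$. Gaussian hypercontractivity gives $E\Delta^4\le C\lambda^4$. For all $x$,
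$$\big|\Phi(x/\sqrt{(1+\Delta)_+})-\Phi(x)+\tfrac12\Delta x\varphi(x)\big|\le C\Delta^2 .$$
This follows from Taylor's theorem when $|\Delta|\le1/2$ and is trivial otherwise. By (i) and Cauchy–Schwarz,
$$L\le\sqrt{\Delta^2/4+\mathrm e\gamma^2}\ \sup_x\varphi(x)\sqrt{x^2+(x^2-1)^2/\mathrm e}+C(\lambda^2+\Delta^2).$$
The supremum equals $\varphi(1)$. With $u=x^2-1\ge-1$, this is the inequality $1+u+u^2/\mathrm e\le\mathrm e^u$. It holds because $(\mathrm e^u-1-u)/u^2$ is increasing and equals $1/\mathrm e$ at $u=-1$. Taking $L^2$ norms proves (ii).

(iii) Constants in this part depend only on $z$, and we may assume that $\lambda$ is small. With $(\mu,A)$ the coefficients of $S$,
$$\Delta=2\mu^\top AN+N^\top A^2N-\operatorname{tr}A^2 .$$
Hence $T=S-z\Delta/2$ has coefficients $\mu_z=\mu-zA\mu$ and $A_z=A-zA^2$. Its variance is $1-4z\gamma+O(\lambda^2)$, and its third cumulant is $6\gamma+O(\lambda^2)$. Applying (D.4) after standardization gives
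$$\Pr(T\le z)=\Phi(z)+\gamma(1+z^2)\varphi(z)+O(\lambda^2).$$

We have $|\sqrt{(1+\Delta)_+}-1-\Delta/2|\le\Delta^2/2$. The event in (iii) therefore differs from $\{T\le z\}$ only on
$$\mathcal A=\{|T-z|<Y\},\qquad Y=|z|\Delta^2+\lambda^2 .$$
We bound $\Pr(\mathcal A)$ by a Gaussian version of the concentration argument of Chen and Shao (2007).

Let $\psi$ be $T-z$ clipped to $[-Y,Y]$. Put $u=\mu_z+A_zN/2$ and $\Theta=u^\top\nabla T$. Gaussian integration by parts gives $E[T\psi]=E[u^\top\nabla\psi]$. On $\mathcal A$ we have $\nabla\psi=\nabla T$, and almost everywhere else $\nabla\psi=\pm\nabla Y$. Thus
$$E[\Theta\mathbf 1_{\mathcal A}]\le E[|T|Y]+E[\|u\|\,\|\nabla Y\|]=O(\lambda^2),$$
by Hölder's inequality and $\|\nabla\Delta\|\le2\lambda\|\mu+AN\|$.

Moreover, $E\Theta=\operatorname{Var}T=1+O(\lambda)$ and $\operatorname{Var}\Theta=\frac94\|A_z\mu_z\|^2+\frac12\operatorname{tr}A_z^4=O(\lambda^2)$. The inequality $\mathbf 1_{\mathcal A}\le2\Theta\mathbf 1_{\mathcal A}+(1-\Theta)^2$ gives $\Pr(\mathcal A)=O(\lambda^2)$. ∎

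**Lemma D.5 (Prescribing the cell law).** *Let $P$ satisfy Assumption 2(ii)–(iii). There is a conditional law for $e$ given $(X,I)$ with the following property. Take any array $(X_{gh},I_{gh})$ of the form in Assumption 1 whose cell law is $P_X\otimes\mathrm{Bernoulli}(1/m)$, and draw the $e_{gh}$ from that conditional law, independently across cells. The resulting DGP has cell law $P$, satisfies Assumption 3(i) with bound $mM$, and obeys*
$$E[\eta|X,I,U,V]=(1-\tau)(1-mI)/K.\tag{D.5}$$

*Proof.* Since $1/m<\tau$, there is a smooth $\varpi:[0,1]\to[0,1]$ that vanishes outside $(0,\tau)$ and integrates to $1/m$. Under $P$, adjoin an indicator with $\Pr(I=1|X,e)=\varpi(F_{e|X}(e|X))$, and use the induced law of $e$ given $(X,I)$.

The indicator is Bernoulli$(1/m)$ and independent of $X$, so the conditional density of $e$ is at most $mf_{e|X}$. Also, $I=1$ implies $e<0$. Together with $E[\eta|X]=0$, this gives (D.5). ∎

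**Lemma D.6 (Two-point bound).** *Let $\Gamma_0$ be a fixed DGP satisfying Assumptions 1, 2(ii)–(iii) and 3(i), with $E[\Psi|U]=E[\Psi|V]=0$. Suppose that*
$$E[\xi^0|U,V]=\sum_kf_k(U)\chi_k(V)$$
*is a finite sum of products of bounded centered functions. Suppose that the $\chi_k$ are orthonormal, that $f_1$ is orthogonal to the other $f_k$, and that $\lambda=\|f_1\|_2>0$. Let $\Gamma_t$ multiply the density of $V$ by $1+tH^{-1/2}\chi_1$, and suppose that this preserves the cell law.*

*Then the two DGPs with $t\in\{1/\lambda,1/\lambda+1\}$ satisfy Assumption 3 for some $M$. For all large $G,H$, every $\widehat F$ has error greater than $\lambda/1300$ with probability at least $1/4$ under one of them.*

*Proof.* Under $\Gamma_t$, we have $E[\Psi|V]=0$, and $E[\Psi|U]$ is $tH^{-1/2}$ times a fixed bounded function. This gives Assumption 3(iii). It also shows that $GH\Omega$ is bounded. Since $GH\Omega\succeq\tau(1-\tau)E[XX^\top]$, Assumption 3(ii) holds.

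By Lemma D.1,
$$\frac{\sqrt{GH}\,c^\top(\widehat\beta-\beta_0)}{\|w\eta\|_2}=\sum_k(\mathbb Gf_k)(\mathbb H\chi_k)+\frac1{\sqrt{GH}}\sum_{g,h}\big(\xi^0_{gh}-E[\xi^0_{gh}|U_g,V_h]\big)+o_P(1).\tag{D.6}$$
Given all row and column variables, the last sum has independent, bounded, centered terms. Its conditional variance converges in probability to $1-\sum_k\|f_k\|_2^2$. It is therefore asymptotically normal and independent of the first sum.

The tilt shifts $\mathbb H\chi_1$ by $t$ and leaves the other limits unchanged. So (D.6) converges in law to
$$S_t=\lambda Z(Z'+t)+\sqrt Q\,Z_0 .$$
Here $Q\ge0$ is independent of the three standard normal variables, has mean $1-\lambda^2$, and has a law that does not depend on $t$.

With $Y=\lambda(Z'+t)$, put
$$\psi(t)=E\exp(-S_t^2/2)=E(1+Q+Y^2)^{-1/2}.$$
For $t\in[1/\lambda,1/\lambda+1]$, the mean of $Y$ lies in $[1,2]$ and its variance is at most $1$. The ratio of its densities at $-y$ and $y$ is at most $1$ for $y\ge0$, and at most $\mathrm e^{-2}$ for $y\ge1$. Also $\Pr(1\le Y\le3)\ge1/3$ and $\Pr(Q\le2)\ge1/2$. Hence
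$$-\psi'(t)=\lambda E\big[Y(1+Q+Y^2)^{-3/2}\big]\ge\frac{\lambda(1-\mathrm e^{-2})}{6\cdot12^{3/2}}>\frac\lambda{300}.$$
The function $\exp(-x^2/2)$ has total variation $2$. The two limiting distribution functions are therefore at least $\lambda/600$ apart.

The log-likelihood ratio of the column variables under the two DGPs converges in law to $\mathcal N(-1/2,1)$ under the first. The total variation distance between the two samples is thus at most $2\Phi(1/2)-1+o(1)<1/2$. For large $G,H$, the events that $\widehat F$ lies within $\lambda/1300$ of each target are disjoint. Their probabilities under the respective DGPs sum to at most $3/2$, which proves the claim. ∎

## E Proof of Proposition 3.1

Let $U_g$ and $V_h$ be symmetric on $\{-1,0,1\}$, each nonzero with probability $m^{-1/2}$. Set $I_{gh}=|U_gV_h|$. Let $X_{gh}=U_gV_h$ when $I_{gh}=1$, and let it be an independent fair sign otherwise. Lemma D.5 gives a DGP with cell law $P$ and
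$$E[\Psi|U,V]=-(1-\tau)UV .$$

Take $\chi_1=m^{1/4}V$. Tilting in this direction leaves the law of $|V|$ unchanged. Since $U$ is symmetric, it preserves the cell law. Lemma D.6 therefore applies, with
$$\lambda^2=\frac{1-\tau}{m\tau}\ge\frac{1-\tau}{1+\tau}\ge\frac13 .\qquad∎$$

## References

Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011). Robust inference with multiway clustering. *Journal of Business & Economic Statistics* 29, 238–249.

Chen, L. H. Y., and Q.-M. Shao (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 581–599.

Chiang, H. D., R. Kato, and Y. Sasaki (2024). Extremal quantiles under two-way clustering. arXiv:2402.19268.

Chiang, H. D., and Y. Sasaki (2023). On using the two-way cluster-robust standard errors. arXiv:2301.13775.

Davezies, L., X. D'Haultfœuille, and Y. Guyonvarch (2025). Analytic inference with two-way clustering. arXiv:2506.20749.

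Gill, R. D., and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Hjort, N. L., and D. Pollard (1993). Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

Holmstedt, T. (1970). Interpolation of quasi-normed spaces. *Mathematica Scandinavica* 26, 177–199.

Hounyo, U., and J. Lin (2026a). A two-way cluster-robust variance estimator for quantile regression. arXiv:2602.16376.

Hounyo, U., and J. Lin (2026b). Beyond Gaussian limits: panel inference with spatially and serially dependent common effects. arXiv:2605.00709.

Hounyo, U., J. Lin, X. Song, and H. Wang (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.

Ingster, Y. I., and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Koenker, R., and G. Bassett (1978). Regression quantiles. *Econometrica* 46, 33–50.

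Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89, 2143–2188.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
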